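# Adaptive compressive estimation in AWGN: a general lower bound and the sharp threshold for a sinusoid

Claude

*Autonomous unpublished manuscript*

***Abstract*—Estimating the frequency of a length-$N$ sinusoid from $M$ random projections loses a factor $N$ in Signal-to-Noise Ratio (SNR), relative to recording all $N$ samples in each of the $M$ time slots. We determine how many measurements are needed to remove this loss when each projection may depend on earlier outcomes. We consider one sinusoid, arbitrary weights of norm at most one, and a gain whose phase is unknown and whose magnitude is known within a fixed factor. The smallest per-sample SNR $\rho$ is bounded, and $S=M\rho\le N$ is large. We prove that the minimax mean square error is $(1+o(1))V+S^{O(1)}e^{-S+\sqrt{\pi S}}$, where $V$ is the Cramér-Rao Lower Bound (CRLB) for all $MN$ samples. One adaptive projection per slot therefore attains the uncompressed CRLB at the threshold $M\rho=3\ln N+\sqrt{3\pi\ln N}+O(\ln\ln N)$. The square-root term is the price of the unknown phase. The underlying lower bound on the probability of a gross error holds for general signal manifolds, and the algorithm that matches it for sinusoids uses $O(\ln S)$ rounds of feedback.**

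## I. Introduction

A few random projections can preserve the geometry of a parameter estimation problem in additive white Gaussian noise (AWGN). Ramasamy, Venkateswaran and Madhow [1], [2] showed that such projections change the standard estimation bounds only through a loss of SNR, because each projection captures a fraction $1/N$ of the signal energy. In their model, every projection is taken with fresh noise, so the projections can be made one after another and need not be fixed in advance. We ask what the best possible sequence of projections achieves.

Take a linear array with $N$ antennas and one receive chain, which must find an angle of arrival. If the angle were roughly known, the array could point at the source and recover the factor $N$. However, this is the very quantity being estimated. A search that commits early sometimes loses the source, and even rare losses dominate the mean square error (MSE). The CRLB does not see this conflict, and so cannot tell us how many measurements are needed.

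We obtain the following results, in which $\rho$ is the per-sample SNR and $S=M\rho$ is large. For any signal manifold, normalized so that no projection captures more than unit energy on average, every adaptive strategy makes a gross error with probability at least $cS^{-1/4}e^{-S+\sqrt{\pi S}}$ when the phase of the gain is unknown (Theorem 1).

We then show that this bound is attained, up to a power of $S$, for a single sinusoid with $e^{C\ln^2S}\le N\le e^S$ (Theorem 2). Here and below, $\rho$ is bounded and the gain has a fixed dynamic range. With known phase, the square-root term disappears. For $S\le N$, the minimax MSE is the sum of this gross error term and the CRLB of a fully digital array (Theorem 3). In particular, a small MSE $\delta\ge N^{-3}$ requires
$$M\rho=\ln(1/\delta)+\sqrt{\pi\ln(1/\delta)}+O(\ln\ln(1/\delta)),$$
and this suffices. Non-adaptive projections need asymptotically at least three times as many measurements, and their MSE always exceeds the fully digital CRLB by a factor of order $N$ or more (Proposition 1). Our algorithm controls both the amplitudes and the phases of the weights. The lower bounds also cover the four-phase weights of [1].

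**Related Work:** Sequential search among independent cells goes back at least to Posner [4]. For sparse vectors, [5], [6] bound adaptive sensing by comparison with the absence of a signal, as we do, and [7] gives near-optimal procedures. For beam alignment over a codebook, [9], [10] compute error exponents of exhaustive, hierarchical and two-stage searches, and [11] bounds the search time of posterior matching. The leading term $S$ of our exponent is what such arguments suggest for ideal sector beams. Adaptive beams are designed by learning in [12] and by optimizing a Bayesian CRLB in [13], while [14] asks how many receive chains an analog combiner needs to match the digital CRLB. To our knowledge, the second-order term, its attainment with actual array patterns and a continuous frequency, and the resulting MSE threshold are new.

We borrow several ideas. The $O(\ln\ln N)$-step refinement in Lemma 3 is the array version of the scheme of Indyk, Price and Woodruff [8]. Discarding hypotheses by a likelihood ratio is due to Wald [17], the moment bound (14) is classical [18], and our last stage is monopulse estimation. The non-adaptive exponent in Proposition 1 is deduced from a theorem of Burnashev [15], by a restriction argument like the one in [16].

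## II. A lower bound for adaptive compressive estimation

A parameter $\theta$ with prior $\mu$ is observed through
$$y_i=g\,\mathbf w_i^T\mathbf x(\theta)+z_i,\qquad i=1,\dots,M,\tag{1}$$
where $\mathbf x(\theta)\in\mathbb C^N$, $\|\mathbf w_i\|\le1$, and the $z_i$ are independent $\mathcal{CN}(0,1)$ variables. A *strategy* chooses $\mathbf w_i$ from $y_1,\dots,y_{i-1}$ and an independent random seed. The budget $M$ is fixed.

**Definition 1.** *The pair $(\mathbf x,\mu)$ is **sub-isotropic** if $\int|\mathbf w^T\mathbf x(\theta)|^2d\mu(\theta)\le\|\mathbf w\|^2$ for all $\mathbf w$.*

**Remark:** Any manifold with finite mean energy becomes sub-isotropic after scaling.

Write $f_i(\theta)=\mathbf w_i^T\mathbf x(\theta)$, and define the *matched filter output* and the *exposure*
$$Z(\theta)=\sqrt\rho\sum_i\overline{f_i(\theta)}\,y_i,\qquad T(\theta)=\rho\sum_i|f_i(\theta)|^2 .$$
Let $Q$ be the law of the experiment when $g=0$. For $g=\gamma\sqrt\rho$, the likelihood ratio of the data with respect to $Q$ is
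$$\exp\big(2\,\mathrm{Re}(\bar\gamma Z(\theta))-|\gamma|^2T(\theta)\big).\tag{2}$$

**Intuitive interpretation:** While the data look like noise, the strategy has nowhere to point, and a typical $\theta$ receives exposure at most $S$. Rejecting $\theta$ with confidence $1-e^{-B}$, for every phase, takes roughly $T-2|Z|\ge B$. Noise alone makes $2|Z|$ equal to $\sqrt{\pi T}$ on average. We must show that no rule for ending the exposure at favorable moments avoids this cost.

Let $g=\sqrt\rho\,e^{j\phi}$, with $\phi$ uniform and independent of $\theta$. Suppose that the strategy outputs a set $\mathcal L$ with $\mu(\mathcal L)\le1/S$, and put $p=\Pr(\theta\notin\mathcal L)$. Abbreviate $Z=Z(\theta)$ and $T=T(\theta)$. Under $Q$, the data are independent of $\theta$, and $Z$ is a sum of martingale differences. Hence
$$Q(\theta\in\mathcal L)\le1/S,\qquad \mathbb E_Q|Z|^2=\mathbb E_QT\le S.\tag{3}$$

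Let $\varphi(z)=\ln I_0(2|z|)$, the logarithm of the average of $\exp(2\,\mathrm{Re}(e^{-j\phi}z))$ over $\phi$. This function is convex, nonnegative and 2-Lipschitz, with $\varphi(0)=0$. Averaging (2) over $\phi$ gives
$$p=\mathbb E_Q\big[1_{\theta\notin\mathcal L}\,e^{\varphi(Z)-T}\big].$$

Set $B=\min\{\ln(1/p),S\}$ and $X=B+\varphi(Z)-T$, and write $X_+=\max(X,0)$. Since $X_+\le e^X$, we have $\mathbb E_Q[1_{\theta\notin\mathcal L}X_+]\le1$. Since $X_+\le S+2|Z|$, (3) and Cauchy-Schwarz give $\mathbb E_Q[1_{\theta\in\mathcal L}X_+]\le3$. Thus $\mathbb E_QX_+\le4$, which implies
$$S\ge B+\mathbb E_Q\varphi(Z)-4,\qquad \mathbb E_Q(B-T)_+\le4.\tag{4}$$

Let $u(z,t)=\mathbb E\varphi(z+\sqrt t\,\xi)$ with $\xi\sim\mathcal{CN}(0,1)$. By convexity, $u$ is nondecreasing in $t$. Denote by $Z_i,T_i$ the values after $i$ measurements. Under $Q$, given $\theta$ and the past, $a=T_{i+1}-T_i$ is fixed and $Z_{i+1}-Z_i\sim\mathcal{CN}(0,a)$. The conditional mean of $u(Z_{i+1},(B-T_{i+1})_+)$ is therefore
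$$u\big(Z_i,\;a+(B-T_{i+1})_+\big)\ge u\big(Z_i,(B-T_i)_+\big).$$
Iterating, and then using the Lipschitz property and (4), we obtain
$$u(0,B)\le\mathbb E_Q\varphi(Z)+2\,\mathbb E_Q\sqrt{(B-T)_+}\le\mathbb E_Q\varphi(Z)+4 .$$

Hence $S\ge B+u(0,B)-8$. Now $\mathbb E|\xi|=\sqrt\pi/2$ and $I_0(v)\ge ce^v/\sqrt{1+v}$, so Jensen's inequality yields
$$B+\sqrt{\pi B}\le S+\tfrac14\ln S+C .$$
For large $S$ this excludes $B=S$, so $B=\ln(1/p)$. If $B\ge S-\sqrt{\pi S}$, then $\sqrt S-\sqrt B\le\sqrt\pi$. In every case, therefore, $B\le S-\sqrt{\pi S}+\frac14\ln S+C$.

If instead $g=\sqrt\rho$ is known, the divergence of $Q$ from the true joint law is $\mathbb E_QT\le S$. Data processing for the event $\theta\notin\mathcal L$ gives $(1-1/S)\ln(1/p)\le S+\ln2$. We have proved the following.

**Theorem 1.** *There are absolute constants $c,S_0>0$ with the following property. Let $(\mathbf x,\mu)$ be sub-isotropic and $S=M\rho\ge S_0$, and let a strategy output a set $\mathcal L$ with $\mu(\mathcal L)\le1/S$. If $|g|^2=\rho$ and the phase of $g$ is uniform and independent of $\theta$, then*
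$$\Pr(\theta\notin\mathcal L)\ge c\,S^{-1/4}e^{-S+\sqrt{\pi S}}.\tag{5}$$
*If $g=\sqrt\rho$, then $\Pr(\theta\notin\mathcal L)\ge c\,e^{-S}$.*

## III. Adaptive frequency estimation of a single sinusoid

We now take $\mathbf x(\omega)=[1\;\;e^{j\omega}\;\cdots\;e^{j(N-1)\omega}]^T$, which is sub-isotropic for uniform $\omega$ by Parseval's identity. We write $|\omega-\omega'|\in[0,\pi]$ for distance on the circle and $\langle\cdot\rangle$ for the average over $\omega$.

Fix $\rho_0>0$ and $R\ge1$, and assume from now on that
$$0<\rho\le\rho_0,\qquad \sqrt\rho\le|g|\le R\sqrt\rho .\tag{6}$$
The strategy knows $\rho$ and $R$, but not $g$. By *known phase* we mean the further restriction $g>0$. Constants $c,C$ may change from line to line. They, and all asymptotic notation, depend only on $\rho_0$ and $R$.

### A. Probability of misalignment

Let $P^*$ be the infimum, over strategies and estimators, of $\sup_{\omega,g}\Pr(|\hat\omega-\omega|>1/N)$.

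**Theorem 2.** *Assume (6). There is a constant $C$ such that, for large $S$ and $e^{C\ln^2S}\le N\le e^S$,*
$$\ln\frac1{P^*}=S-\sqrt{\pi S}+O(\ln S).\tag{7}$$
*With known phase, $\ln(1/P^*)=S+O(\ln S)$.*

*Proof:* The lower bounds on $P^*$ follow from Theorem 1, with $\mathcal L$ the arc of radius $1/N$ about $\hat\omega$. The upper bounds are proved in Section IV. ∎

### B. Mean square error

Let $D^*$ be the infimum of $\sup_{\omega,g}\mathbb E|\hat\omega-\omega|^2$, with unknown phase. Put $c_l=l-(N-1)/2$ for $0\le l<N$, and $s^2=\sum_lc_l^2=N(N^2-1)/12$. A receiver that records all $N$ samples in each of $M$ slots has, for $|g|^2=\rho$, the CRLB [3]
$$V=\frac1{2Ss^2}=\frac6{M\rho\,N(N^2-1)} .$$
In this notation, the compressive CRLB of [1] is approximately $NV$.

**Theorem 3.** *Assume (6) and $S\le N$, and let $W=e^{-S+\sqrt{\pi S}}$. As $S\to\infty$,*
$$(1-o(1))V+S^{-C}W\;\le\;D^*\;\le\;(1+o(1))V+S^CW.\tag{8}$$

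*Proof:* The upper bound is proved in Section IV. For the lower bound, Theorem 1 applied to the arc of radius $\pi/S$ about $\hat\omega$ gives $D^*\ge cS^{-9/4}W$.

Next we use the van Trees argument. Let $\omega$ be uniform on $[0,4\pi)$ and $g=\sqrt\rho\,e^{-j(N-1)\omega/2}$, and let $D$ be the resulting average MSE. The density $p_\omega$ of the data is smooth and $4\pi$-periodic in $\omega$. Its average Fisher information is
$$I=2\rho\sum_i\mathbb E\Big|\sum_lw_{il}\,c_le^{jc_l\omega}\Big|^2\le2Ss^2=1/V.\tag{9}$$
Integration by parts in $\omega$ gives
$$1-D/2\le\mathbb E\cos(\hat\omega-\omega)=\mathbb E\big[\sin(\hat\omega-\omega)\,\partial_\omega\ln p_\omega\big]\le\sqrt{DI}.$$
It follows that $D\ge1/(1+I)\ge V/(1+V)$. We obtain the left side of (8) by averaging the two lower bounds, with weight $1/S$ on the first. ∎

**Corollary 1.** *Assume (6), and let $S^*=3\ln N+\sqrt{3\pi\ln N}$.*

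*(a) As $N\to\infty$, we have $D^*/V\to1$ if $S^*+C\ln\ln N\le M\rho\le N$, and $D^*/V\to\infty$ if $1\le M\rho\le S^*-C\ln\ln N$.*

*(b) Let $L\to\infty$ with $L\le3\ln N$. The least $M$ for which $D^*\le e^{-L}$ satisfies $M\rho=L+\sqrt{\pi L}+O(\ln L)$.*

*Proof:* The equation $S-\sqrt{\pi S}=L$ has the solution $S=L+\sqrt{\pi L}+O(1)$. Apply (8), taking $L=3\ln N$ for (a), and use the fact that $D^*$ is nonincreasing in $M$. ∎

### C. Comparison with non-adaptive projections

We use Burnashev's theorem [15, Theorem 3], also stated in [16, eq. (20)]. If a parameter in $[0,1)$ is mapped to signals of energy at most $\mathcal E$, observed in AWGN with $N_0=1$, then every estimator has worst-case MSE at least $e^{-(1/3+o(1))\mathcal E}$ as $\mathcal E\to\infty$.

**Proposition 1.** *If the weights do not depend on the observations, the worst-case MSE is at least $(1+SN^2/2)^{-1}$. It is also at least $e^{-(1/3+o(1))S}$ as $S\to\infty$.*

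*Proof:* The weights are independent of $\omega$, so Parseval's identity improves (9) to $I\le SN^2/2$. This gives the first bound.

For the second, fix the seed, $g=\sqrt\rho$ and $\epsilon\in(0,1)$. Let $D$ be the MSE averaged over $\omega$. By Markov's inequality, the frequencies with $T(\omega)\le(1+\epsilon)S$ and MSE at most $4D/\epsilon$ form a closed set of normalized measure at least $\epsilon/4$. Its intersection $\Omega$ with some closed half circle has measure at least $\epsilon/8$.

The distribution function $F$ of the uniform law on $\Omega$ extends to a $(C/\epsilon)$-Lipschitz function on the circle. Encode $v\in[0,1)$ by the first point of $\Omega$ at which $F=v$, and decode by $F(\hat\omega)$. Burnashev's theorem gives $CD/\epsilon^3\ge e^{-(1/3+o(1))(1+\epsilon)S}$. Average over the seed, and let $\epsilon\to0$ slowly. ∎

## IV. Frequency estimation algorithm

The algorithm keeps a score for every frequency, and repeatedly gives each frequency an exposure equal to half its score. Under pure noise, this halves the average score *in expectation*. Since the budget is fixed and the failure probability must be exponentially small, we need the halving to hold for every outcome. We enforce it by lowering all scores whenever an outcome is atypical of noise, and show that this costs little confidence.

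If $\rho<1$, we repeat each projection $\lceil1/\rho\rceil$ times and combine the outputs. This gives the model (1) with a per-sample SNR in $[1,2)$, and reduces $S$ by less than 2. We may thus assume $1\le\rho\le C$. A *beam* is a polynomial $f(\omega)=\sum_{l<N}w_le^{jl\omega}$ with $\langle|f|^2\rangle\le1$, and $m$ measurements have *cost* $m\rho$.

We use the following standard facts [19], [20].

- (Fejér-Riesz) A nonnegative trigonometric polynomial of degree $\nu$ equals $|f|^2$ for a polynomial $f$ of degree $\nu$ in $e^{j\omega}$.
- (Bernstein) A trigonometric polynomial of degree $\nu$ bounded by $K$ is $\nu K$-Lipschitz.
- (Jackson) A real $\Lambda$-Lipschitz periodic function is uniformly within $C\Lambda/\nu$ of a real trigonometric polynomial of degree $\nu$.
- (Gaussian concentration) Let $\mathbf y\sim\mathcal{CN}(0,\mathbb I_m)$. A $\Lambda$-Lipschitz function $F$ satisfies $\Pr(F(\mathbf y)>\mathbb EF+\Lambda t)\le e^{-t^2}$. If $\Pr(\mathbf y\in\mathcal A)\ge\frac12$, then $\Pr(\mathrm{dist}(\mathbf y,\mathcal A)>t)\le\frac12e^{-t^2}$.

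**Scores:** Fix a large confidence parameter $B$. Let $\sigma(Z)=|Z|$ if the phase is unknown, and $\sigma(Z)=\mathrm{Re}\,Z$ if it is known. The maximum of the logarithm of (2) over admissible gains is
$$G(Z,T)=\max_{1\le r\le R}\big(2r\sigma(Z)-r^2T\big).$$
This function is $R^2$-Lipschitz in $T$, and for $a\ge0$,
$$G(Z+\zeta,T+a)\le G(Z,T)+2R|\zeta|-a.\tag{10}$$
With $Z,T$ computed from the measurements made so far, define
$$h(\omega)=B+G(Z(\omega),T(\omega))-\Psi,\qquad H=\langle h_+\rangle .$$
The *penalty* $\Psi\ge0$ does not depend on $\omega$ and is initially zero.

**Blocks:** Let $a(\omega)$ be a positive trigonometric polynomial of degree less than $\nu$, let $m\ge\langle a\rangle/\rho$, and write $a=\rho m|f|^2$. A *block* with shifts $k_1,\dots,k_m$ uses the beams $f(\omega)e^{jk_i\omega}$. If its outcome is $\mathbf y\in\mathbb C^m$, then $T$ increases by $a$, and $Z$ increases by
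$$\zeta_{\mathbf y}(\omega)=\sqrt\rho\,\overline{f(\omega)}\sum_iy_ie^{-jk_i\omega}.$$
We have $|\zeta_{\mathbf y}|\le\sqrt a\,\|\mathbf y\|$. Under $Q$, given the past, $\zeta_{\mathbf y}(\omega)\sim\mathcal{CN}(0,a(\omega))$.

A *scan block* has $m=\lceil\langle a\rangle/\rho\rceil$ and $k_i=(i-1)\nu$. Its beams occupy disjoint subarrays, so
$$\langle|\zeta_{\mathbf y}|^2\rangle\le\rho\|\mathbf y\|^2.\tag{11}$$
For a scan block, put
$$F(\mathbf y)=\big\langle\big(B+G(Z+\zeta_{\mathbf y},T+a)-\Psi\big)_+\big\rangle,$$
and let $\bar F$ be its mean for $\mathbf y\sim\mathcal{CN}(0,\mathbb I_m)$. After the block, we increase $\Psi$ by
$$\psi=\tfrac12\,\mathrm{dist}(\mathbf y,\mathcal A)^2,\qquad \mathcal A=\{\mathbf y':F(\mathbf y')\le\bar F+2R\sqrt\rho\}.$$

**Lemma 1.** *For a scan block, $\mathbb E_Q[e^\psi\mid\text{past}]\le2$. For every outcome, the new value of $H$ is at most $\bar F+C$.*

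*Proof:* By (10) and (11), $F$ is $2R\sqrt\rho$-Lipschitz. The closed set $\mathcal A$ therefore has Gaussian probability at least $1-e^{-1}>\frac12$. Hence $\psi>t$ has conditional probability at most $\frac12e^{-2t}$ under $Q$, which gives the first claim.

The second claim is clear if $\mathbf y\in\mathcal A$. Otherwise, let $\mathbf y'$ be a nearest point of $\mathcal A$. By (10), the new $H$ is at most
$$F(\mathbf y')+\big\langle(2R|\zeta_{\mathbf y-\mathbf y'}|-\psi)_+\big\rangle .$$
Since $(2v-\psi)_+\le v^2/\psi$, (11) bounds the last term by $R^2\rho\|\mathbf y-\mathbf y'\|^2/\psi=2R^2\rho$. ∎

**Lemma 2.** *Suppose that a scan block has $h_+/2<a\le h_+/2+1$ everywhere. If the phase is unknown, suppose also that $T\ge B$ everywhere. Then $\bar F\le H/2+C$.*

*Proof:* Fix $\omega$ and write $\zeta=\sqrt a\,\xi$ with $\xi\sim\mathcal{CN}(0,1)$. Let $h'=B+G(Z+\zeta,T+a)-\Psi$. It suffices to show that $\mathbb Eh'_+\le a+C$.

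As a function of $\sigma$, the maximum defining $G(\cdot,T+a)$ has derivative $2r$, where $r$ is $\sigma/(T+a)$ clipped to $[1,R]$. This derivative is $2/(T+a)$-Lipschitz. Let $r$ take its value at $\sigma(Z)$, and put $\Delta=\sigma(Z+\zeta)-\sigma(Z)$. Using (10), $h\le2a$ and $|\Delta|\le|\zeta|$, we get
$$h'\le h-a+2r\Delta+\frac{\Delta^2}{T+a}\le a+2r\Delta+|\xi|^2.\tag{12}$$

For known phase, $\Delta=\sqrt a\,\eta$ with $\eta\sim\mathcal N(0,\frac12)$.

For unknown phase, $T\ge B$ implies $h\le2R|Z|$, so $a\le R|Z|+1$. If $|Z|<1$, then $a\le C$, and (12) gives the claim at once. If $|Z|\ge1$, concavity of the square root gives
$$\Delta\le\frac{\mathrm{Re}(\bar Z\zeta)}{|Z|}+\frac{|\zeta|^2}{2|Z|}\le\sqrt a\,\eta+C|\xi|^2,$$
again with $\eta\sim\mathcal N(0,\frac12)$.

In both remaining cases, (12) yields $h'_+\le(\sqrt a+r\eta)^2+C|\xi|^2$. The mean of the right side is at most $a+C$. ∎

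**Refinement by phase comparison:** Suppose that we measure with the beams $b(\omega)$ and $b(\omega)e^{jk\omega}$. Assume that $|b(\omega)|>\sqrt B$ at the true frequency, and that both noise samples have modulus at most $\sqrt B$. Since $|g|\ge1$ and $\arcsin v\le\pi v/2$, the phase difference of the two outputs equals $k\omega$ modulo $2\pi$, up to an error of at most
$$\pi\sqrt B/|b(\omega)|.\tag{13}$$

**Lemma 3.** *Let $B$ be large and let $n$ be an integer with $B^2/4\le n\le N/2$. Given $\tilde\omega$ with $|\tilde\omega-\omega|\le1/n$, at most $C\ln\ln N$ measurements reduce the error to $12\sqrt B\,N^{-3/2}$, provided that their noise samples have modulus at most $\sqrt B$.*

*Proof:* The beam $b_n(\omega)=n^{-1/2}\sum_{l<n}e^{jl(\omega-\tilde\omega)}$ has modulus at least $\sqrt n\cos\frac12\ge\frac78\sqrt n$ at the true frequency. Take $k=n$ in (13). This determines $n(\omega-\tilde\omega)\in[-1,1]$ to within $4\sqrt{B/n}\le1$, so there is no ambiguity modulo $2\pi$.

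The new frequency error is at most $4\sqrt B\,n^{-3/2}\le1/\lceil n^{9/8}\rceil$. Repeat with $n$ replaced by $\min\{\lceil n^{9/8}\rceil,\lfloor N/2\rfloor\}$. After $O(\ln\ln N)$ steps we have $n=\lfloor N/2\rfloor$, and one more step gives the stated error. ∎

**Acquisition:** The procedure $\mathsf A(B)$ has four steps.

1. If the phase is unknown, run a scan block with $a\equiv B$.
2. Run $J=\lceil\log_2B\rceil$ scan blocks, each with $h_+/2<a\le h_+/2+1$ for the current score $h$.
3. Let $q=\lceil5\ln B\rceil$ and $m=\lceil4eR^2q\rceil$. Run a block of $m$ measurements with $2h_+<a\le2h_++1$ and $k_i=(q+1)^i$. Increase $\Psi$ by $\|\mathbf y\|^2/2$, and form
$$Y(\omega)=\sum_i\bar y_ie^{jk_i\omega},\qquad b(\omega)=\frac{Y(\omega)^q}{\sqrt{q!}\,\|\mathbf y\|^q}.$$
4. Estimate $\omega$ by phase comparison with the beam $b$ and $k=1$. Then apply Lemma 3 with $n=\lfloor B^2/\pi\rfloor$.

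The exposures in steps 2 and 3 come from Jackson's theorem. The procedure aborts, with an arbitrary output, if a scan block of length $m$ returns $\|\mathbf y\|>R\sqrt{\max a}+\sqrt m+\sqrt B$.

**Proposition 2.** *Let $B$ be large and $N\ge e^{C\ln^2B}$. Then $\mathsf A(B)$ uses only valid beams, and its cost is always at most*
$$B+\sqrt{\pi B}+C(\ln B+\ln\ln N).$$
*For known phase, the term $\sqrt{\pi B}$ can be omitted. For every $\omega$ and every admissible $g$, the error exceeds $12\sqrt B\,N^{-3/2}$ with probability at most $B^Ce^{-B}\ln\ln N$.*

*Proof:* *Cost.* Step 1 costs at most $B+C$. Since $B+G(\zeta,B)\le2|\zeta|+|\zeta|^2/B$, it has $\bar F\le\sqrt{\pi B}+1$. By Lemma 1, step 2 starts from a value $H=H_0\le\sqrt{\pi B}+C$. For known phase, step 1 is absent and $H_0=B$.

By Lemmas 1 and 2, $H\le2^{-i}H_0+C$ after $i$ blocks of step 2, whatever the outcomes. Each of these blocks costs at most $H/2+C$, where $H$ is the value before it. Step 2 therefore costs at most $H_0+CJ$, and leaves $H\le C$. In particular, the requirement $m\ge\langle a\rangle/\rho$ holds in step 3. Steps 3 and 4 cost $O(\ln B+\ln\ln N)$.

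*Validity of the beams.* Suppose that, before a scan block, $Z$ and $T$ have degree at most $\nu\ge1$ and are bounded by $K\ge B$. Then $h_+\le CK$, and $h$ is $C\nu K$-Lipschitz by Bernstein's inequality. We can therefore choose $a$ of degree at most $C\nu K$. The block has at most $CB$ measurements, so its beams have degree at most $CB\nu K$. Unless the procedure aborts, the new $Z$ and $T$ are bounded by $CK$.

There are $O(\ln B)$ blocks, so $K\le B^C$ and $\nu\le e^{C\ln^2B}$ throughout. The degrees in step 3, including that of $b$, obey a bound of the same form. Hence all beams fit in the array.

Distinct multisets of $q$ shifts $k_i=(q+1)^i$ have distinct sums. Parseval's identity and the multinomial theorem then give
$$\langle|Y|^{2q}\rangle=\sum_{|\alpha|=q}\binom q\alpha^2|\mathbf y^\alpha|^2\le q!\,\|\mathbf y\|^{2q}.\tag{14}$$
Thus $\langle|b|^2\rangle\le1$.

*Error probability.* The signal part of a block has norm at most $R\sqrt{\max a}$. By Gaussian concentration, each scan block causes an abort with probability at most $e^{-B}$.

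Consider the event that there is no abort and that the true frequency has $h(\omega)\le0$ after step 3. On this event, the likelihood ratio (2) of the true pair $(\omega,g)$ is at most $e^{\Psi-B}$. Each scan block contributes a factor at most 2 to $\mathbb E_Qe^\Psi$, by Lemma 1. Step 3 contributes $\mathbb E_Qe^{\|\mathbf y\|^2/2}=2^m$. Changing measure, we find that the event has probability at most
$$2^{J+1+m}e^{-B}\le B^Ce^{-B}.$$

Now suppose that $h(\omega)>0$ after step 3. Before that step, $h\le a/2$. Since $|\zeta_{\mathbf y}|=\sqrt{a/m}\,|Y|$, (10) gives
$$0<-\frac a2+2R\sqrt{\frac am}\,|Y(\omega)|-\frac{\|\mathbf y\|^2}2\le\frac{2R^2|Y(\omega)|^2}m-\frac{\|\mathbf y\|^2}2 .$$
Hence $|Y(\omega)|^2\ge eq\|\mathbf y\|^2$, and so
$$|b(\omega)|^2\ge(eq)^q/q!\ge e^q\ge B^5 .$$

Except with probability $Ce^{-B}\ln\ln N$, all noise samples in step 4 have modulus at most $\sqrt B$. By (13), the first estimate in that step then has error at most $\pi/B^2$, and Lemma 3 applies. ∎

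*Proof of the upper bounds in Theorem 2:* Run $\mathsf A(B)$ with $B=S-\sqrt{\pi S}-C_1\ln S$, or with $B=S-C_1\ln S$ for known phase. Since $\ln\ln N\le\ln S$, the cost is at most $S$ for a large enough constant $C_1$. Finally, $12\sqrt B\,N^{-3/2}\le1/N$. ∎

**Attaining the CRLB:** Near the threshold, $\mathsf A(B)$ consumes almost the whole budget, whereas reaching $V$ requires almost every beam to point at the source. We therefore try a cheap acquisition first, and use the expensive one only when the cheap one fails a check.

*Proof of the upper bound in Theorem 3:* We may assume $N\le e^S$. Otherwise, we use only $\lfloor e^S\rfloor$ antennas, for which $V$ is smaller than $W$. Let
$$B=\min\{S-\sqrt{\pi S}-C_1\ln S,\ 5\ln N\}.$$
Run $\mathsf A(4\ln S)$, at cost $O(\ln S)$. Its output $\tilde\omega$ is within $1/N$ of $\omega$, except with probability $S^{-3}$. Measure once with the beam $b_N$ pointed at $\tilde\omega$, and accept $\tilde\omega$ if the output has modulus at least $\sqrt N/2$.

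Suppose that this noise sample has modulus at most $\sqrt B$, which is at most $\sqrt N/4$. Then any $\tilde\omega$ within $1/N$ of $\omega$ is accepted. Conversely, $|b_N(\omega)|\le\pi/(\sqrt N|\omega-\tilde\omega|)$ and $|g|\le C$, so any accepted $\tilde\omega$ is within $C/N$ of $\omega$.

*If $\tilde\omega$ is rejected,* run $\mathsf A(B)$ afresh and return its output. This fits in the budget for large $C_1$. The case in which the cheap acquisition fails and $\mathsf A(B)$ succeeds contributes at most $144BS^{-3}N^{-3}=o(V)$ to the MSE.

*If $\tilde\omega$ is accepted,* update it by Lemma 3 with $n=\lfloor N/C\rfloor$. Then $t=\omega-\tilde\omega$ satisfies $|t|\le12\sqrt B\,N^{-3/2}$, except with probability $Ce^{-B}\ln\ln N$. There remain $m=M-O(\ln S)$ measurements. Spend $m_0=\lceil\sqrt m\rceil$ of them on the sum beam $b_N$, and the rest on the difference beam $-js^{-1}\sum_lc_le^{jl(\omega-\tilde\omega)}$. With $g'=ge^{j(N-1)t/2}$, their noiseless outputs are
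$$\frac{g'}{\sqrt N}\sum_l\cos(c_lt)=g'\sqrt N\,\big(1+O(B/N)\big),$$
$$\frac{g'}s\sum_lc_l\sin(c_lt)=g'st\,\big(1+O(B/N)\big).$$

Let $\hat g$ be the average sum output divided by $\sqrt N$, and let $\bar y$ be the average difference output. Return
$$\hat\omega=\tilde\omega+\mathrm{Re}\big(\bar y/(s\hat g)\big).$$
Except with probability $e^{-B}$, we have $\hat g=g'(1+O(\epsilon))$, where $\epsilon=B/N+\sqrt{B/(Nm_0)}$. The noise in $\bar y$ is centered and independent of $\hat g$ and $t$. The conditional MSE is therefore at most
$$C\epsilon^2t^2+\frac{1+O(\epsilon)}{2\rho s^2(m-m_0)} .$$
The second term is $(1+o(1))V$. Since $M\le N$ and $B\le5\ln N$, the first is at most $C(B^3/N+B^2/\sqrt N)V=o(V)$.

All remaining exceptional events, in both branches, contribute at most $B^Ce^{-B}\ln\ln N$ to the MSE. If $B=5\ln N$, this is $o(N^{-4})=o(V)$. Otherwise, it is at most $S^CW$. ∎

Each block, and each pair of phase comparison measurements, is chosen as a batch. The whole algorithm thus uses $O(\ln S)$ rounds of feedback, which is $O(\ln\ln N)$ at the threshold.

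## V. Conclusions

For a single sinusoid under (6), the SNR penalty of compressive estimation comes entirely from fixing the projections in advance. One adaptive projection per slot attains the CRLB of a fully digital array once $M\rho$ exceeds $3\ln N+\sqrt{3\pi\ln N}$ by a multiple of $\ln\ln N$. Below this value by a similar margin, no strategy does. The obstruction is the chance that the source resembles noise, which Theorem 1 quantifies for general manifolds.

Our results are asymptotic, and we have not optimized the constants in the $O(\ln\ln N)$ term. It remains open whether weights restricted to $\{\pm1,\pm j\}/\sqrt N$ attain the same misalignment probability. The threshold for a mixture of sinusoids, whose components can mask one another, is also open.

## References

[1] D. Ramasamy, S. Venkateswaran, and U. Madhow, "Compressive estimation in AWGN: general observations and a case study," *Asilomar Conf. Signals, Systems and Computers*, 2012.

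[2] D. Ramasamy, S. Venkateswaran, and U. Madhow, "Compressive parameter estimation in AWGN," *IEEE Trans. Signal Process.*, 2014. arXiv:1304.7539.

[3] D. Rife and R. Boorstyn, "Single tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, 1974.

[4] E. C. Posner, "Optimal search procedures," *IEEE Trans. Inf. Theory*, 1963.

[5] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[6] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, 2014.

[7] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inf. Theory*, 2014.

[8] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," *FOCS*, 2011.

[9] C. Liu, M. Li, S. V. Hanly, I. B. Collings, and P. Whiting, "Millimeter wave beam alignment: large deviations analysis and design insights," *IEEE J. Sel. Areas Commun.*, 2017.

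[10] M. Li, C. Liu, S. V. Hanly, I. B. Collings, and P. Whiting, "Explore and eliminate: optimized two-stage search for millimeter-wave beam alignment," *IEEE Trans. Wireless Commun.*, 2019.

[11] S.-E. Chiu, N. Ronquillo, and T. Javidi, "Active learning and CSI acquisition for mmWave initial alignment," *IEEE J. Sel. Areas Commun.*, 2019.

[12] F. Sohrabi, Z. Chen, and W. Yu, "Deep active learning approach to adaptive beamforming for mmWave initial alignment," *IEEE J. Sel. Areas Commun.*, 2021.

[13] N. Ghaddar, K. M. Attiah, and W. Yu, "Active MIMO sensing: optimality conditions and exploration-exploitation tradeoff," arXiv:2604.17582, 2026.

[14] Y. Zhang, Y. Ge, B. Clerckx, and T. Y. Al-Naffouri, "How many RF chains does a microwave linear analog computer (MiLAC) need to match the fully-digital Cramér-Rao bound?" arXiv:2606.23986, 2026.

[15] M. V. Burnashev, "On minimum attainable mean-square error in transmission of a parameter over a channel with white Gaussian noise," *Problemy Peredachi Informatsii*, 1985.

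[16] N. Weinberger and N. Merhav, "Lower bounds on parameter modulation-estimation under bandwidth constraints," arXiv:1606.06576, 2016.

[17] A. Wald, *Sequential Analysis*. Wiley, 1947.

[18] W. Rudin, "Trigonometric series with gaps," *J. Math. Mech.*, 1960.

[19] N. I. Achieser, *Theory of Approximation*. Ungar, 1956.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.
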